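# CFR without Audits or Exact Fallback: Reach-Balanced Public Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo and Ye (2026) showed that alternating counterfactual regret minimization (CFR) keeps its $O(T^{-1/2})$ rate when each update reads only one of $m$ batches of public outcomes. Their theorem requires an audit of the omitted feedback and a fallback to complete coverage. The exact audit evaluates every omitted batch, and the number of fallback rounds is not bounded.

We remove both requirements. For the same zero-initialized CFR+ learner and the same weighted output, a deterministic rule evaluates at most two batches per update, always delivers exactly one, and attains the same rate. Its constant depends only on the size and payoff range of the game. The asymptotic error is $O(\sqrt{m/T})$, and we prove that no one-batch schedule for CFR+ improves this order. The rule does not balance batch counts exactly, and this is necessary: on a fixed game tree, for every even horizon, there are bounded payoffs under which every exactly balanced schedule has exploitability at least $1/25$.

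## 1 Introduction

CFR solves imperfect-information games by running a regret minimizer at every information set (Zinkevich et al., 2007). When a public chance event has many outcomes, a solver can divide them into $m$ batches and update after each one. If batches are chosen deterministically, the feedback is biased and the Monte Carlo analysis of Lanctot et al. (2009) does not apply.

Guo and Ye (2026) handle this bias with Debit-Budgeted CFR (DB-CFR). It audits each block of partial updates against the full game and returns to complete coverage when the accumulated error exceeds a budget. For unaudited balanced orders, they prove a rate with an extra $\sqrt{\log T}$ factor and a constant that depends on the execution. We ask whether partial feedback alone can give a uniform $T^{-1/2}$ guarantee.

Two outcomes show what must be controlled. Suppose label $\lambda_t=\pm1$ delivers the payoff $u+\lambda_t u'$. By bilinearity, the accumulated error in the value of a deviation $x$ is
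$$u'\Big(x,\sum_t\lambda_ty_t\Big),$$
where $y_t$ is the opponent's realization plan. The vector $y_t$ is known before $\lambda_t$ is chosen, so greedy signs keep this sum of order $\sqrt T$ without reading a payoff.

Alternation is the harder obstacle. An exact update cannot lower the mover's payoff (Burch et al., 2019), but a partial update can. When regrets are small, policies can also jump by a constant amount at every step. We show that an update with batch $j$ leaves an approximate saddle point of that batch's game among nearby iterates, unless repeating $j$ would enlarge the opponent's regret norms. One extra evaluation detects this alternative. The resulting method is Reach-Balanced CFR (RB-CFR).

Table 1 compares the guarantees. Here $C$ measures the size of one batch game. The DB-CFR learner constant $C_R$ is at most $mC$, and it grows linearly in $m$ when the batches have their own information sets. The notation $O_e$ allows an execution-dependent constant.

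**Table 1.** Guarantees under uniform output weights.

| Method | Evaluations per partial update | Complete rounds | Exploitability |
|---|---|---|---|
| Persistent order (Guo and Ye) | 1 | none | $O_e(\sqrt{\log T/T})$ |
| DB-CFR with exact audit (Guo and Ye) | $m$ | no bound given | $O(C_R/\sqrt T)$ |
| RB-CFR (Theorem 2) | 2 | none | $O(Cm\sqrt{\log m/T})$, and also $O(C\sqrt{m/T})+O_e(\log T/T)$ |
| Guarded RB-CFR (Corollary 1) | 2 | finitely many | $O(C\sqrt{m/T})$ |

We make three contributions. **(i)** We give a transfer bound that can be evaluated without any omitted batch. **(ii)** We prove that RB-CFR keeps this bound at the CFR+ rate with no audit and no fallback. **(iii)** We prove two converses: exact count balance admits no uniform rate, and the order $\sqrt{m/T}$ is optimal.

## 2 Partial Public Feedback as a Scheduling Problem

**Game and batches.** Consider a finite two-player zero-sum game with perfect recall, realization plans $x,y$, and player-zero payoff $u$. Write
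$$\operatorname{expl}(x,y)=\tfrac12\Big[\max_{x'}u(x',y)-\min_{y'}u(x,y')\Big].$$
Split the $N$ outcomes of a public cut into $m=N/B\ge2$ batches of any fixed width $B$ dividing $N$. Let $u_j$ be the payoff from terminals outside the cut plus $m$ times the payoff from terminals below batch $j$. Then
$$u=\frac1m\sum_{j=1}^m u_j,\qquad u_j(x,y)=x^\top A_jy.$$
Our convergence bounds use only this decomposition. They therefore also cover unobserved chance, and nested cuts with joint labels. Scale payoffs so that $|u_j|\le1$ on realization plans. One *evaluation* computes $A_jy$ or $A_j^\top x$.

**Local rows and learner.** A row $\rho$ is an information set. A linear utility $f$ for its owner gives a centered counterfactual vector $h_\rho$ at the current policy $p$, with $\langle p_\rho,h_\rho\rangle=0$. For any other policy $p'$ of that player, the standard perfect-recall identity is
$$f(p')-f(p)=\sum_\rho\pi^{p'}(\rho)\,\langle p'_\rho,h_\rho\rangle,\tag{1}$$
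where $\pi^{p'}(\rho)\in[0,1]$ is the player's own reach (see Guo and Ye, 2026, Appendix B).

Each row starts at $z=0$. Signed regret matching (RM) updates $z^+=z+h$, and RM+ updates $z^+=[z+h]_+$ (Tammelin, 2014). The policy is proportional to $q=[z]_+$, and uniform when $q=0$. For each row put
$$\phi=\|q\|_2,\qquad e=p/\|p\|_2,\qquad \zeta=\sqrt\phi\,e,$$
and let $\Phi=\sum_\rho\phi_\rho$, summed over both players.

**Events and output.** Round $t$ has two events. Player zero updates at $(x_t,y_t)$ in event $2t-1$, and player one updates at $(x_{t+1},y_t)$ in event $2t$. *State* $n$ is the learner state before event $n$, with profile $(x^n,y^n)$.

A partial event delivers one payoff $u_{j_n}$, and a complete event delivers $u$. Let $v_n$ be the delivered player-zero payoff at $(x^n,y^n)$. For weights $0=w_0\le w_1\le\dots\le w_T$ with sum $W_T>0$, the output is $(\bar x,\bar y)=W_T^{-1}\sum_tw_t(x_t,y_t)$. The learner, delivered rows and output are those of Guo and Ye.

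**Size and movement.** Fix numbers $G_{\rho,j}$ that bound $\|h_\rho\|_2$ under $u_j$ at all profiles. Put $G_\rho=\max_jG_{\rho,j}$ and $C_R=\sum_\rho G_\rho$. For each sequence $s$, fix a bound $\mu_j(s)$ on $|(A_jy)(s)|$ or $|(A_j^\top x)(s)|$, according to its owner. Let $C\ge1$ satisfy
$$\sum_\rho G_{\rho,j}\le C,\qquad \sum_s\mu_j(s)\le C\qquad\text{for all }j.$$
These bounds can be read from the tree. If $u_j$ is a game with terminal payoffs in $[-1,1]$, take $\mu_j(s)=1$ on its sequences and $G_{\rho,j}=2\sqrt{d_\rho}$ on its rows, where $d_\rho$ is the number of actions. Take zero elsewhere.

Finally, measure policy movement by
$$\eta_n=\tfrac14\sum_\rho\|p_{\rho,n+1}-p_{\rho,n}\|_1,\qquad \Lambda_T=\sum_{n\le2T}\eta_n^2.$$
Every infinite execution has $\Lambda_T=O_e(\log T)$ (Appendix A.1). Throughout, $c$ is an absolute constant that may change between occurrences. A bar over a batch-indexed quantity denotes its mean over the batches.

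## 3 Reach Balance and Audit-Free Control

We first reduce exploitability to two observable sums and then choose batches to keep both small.

Let $o_n$ be the non-mover's realization plan at event $n$, extended by zero to the mover's sequences. Define
$$E_j^w=\sum_{\substack{n\le 2T\\ n\text{ partial}}}w_{\lceil n/2\rceil}\big(m\mathbf 1\{j_n=j\}-1\big)o_n.$$
The *reach imbalance* and the *value drift* are
$$D^w=\frac1m\sum_{j,s}\mu_j(s)|E_j^w(s)|,\qquad V^w=\sum_{t\le T}w_t(v_{2t-1}-v_{2t}).$$
Write $D_I$ and $V_I$ when the weights are the indicator of an interval $I$ of rounds. The delivered regret is $\widehat R^w=\sum_\rho[\max_a\sum_tw_th_{\rho,t}(a)]_+$.

**Theorem 1 (Transfer without omitted components).** For every sequence of partial or complete events,
$$2W_T\operatorname{expl}(\bar x,\bar y)\le\widehat R^w+D^w+V^w+2w_T.$$

**Proof.** Let $f_n$ be the payoff delivered at event $n$, and fix $x,y$. Applying (1) to both players gives
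$$\sum_tw_t\big[f_{2t-1}(x,y_t)-v_{2t-1}\big]+\sum_tw_t\big[v_{2t}-f_{2t}(x_{t+1},y)\big]\le\widehat R^w.$$
At a partial event, $f_n-u=\frac1m\sum_j(m\mathbf 1\{j_n=j\}-1)u_j$. By bilinearity and the definition of $\mu_j$, replacing $f_n$ by $u$ in the terms involving $x$ or $y$ changes the left side by at most $D^w$. Hence
$$\sum_tw_t\big[u(x,y_t)-u(x_{t+1},y)\big]\le\widehat R^w+D^w+V^w.$$
Also,
$$\sum_tw_tu(x_{t+1}-x_t,y)=\sum_t(w_t-w_{t-1})\,u(x_{T+1}-x_t,y)\le2w_T.$$
Add the last two displays and maximize over $x,y$. ∎

### 3.1 A reach-balanced scheduler

Divide time into *windows* of rounds $H,\dots,2H-1$, for $H=1,2,4,\dots$. At the start of a window the scheduler clears its records, while the learner continues unchanged. When discussing one window, we number its events and rounds from one.

Before event $n$, each batch $j$ has a feature vector $F_{n,j}\in[-1,1]^2\times[0,1]^3$, specified in Section 4. Selecting batch $k$ adds the vector
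$$Z_{n,k}=\Big(\big((m\mathbf 1\{j=k\}-1)o_n\big)_{j\le m},\ F_{n,k}-\bar F_n\Big)$$
to an account $S$, with $S_0=0$. We measure the account in the Euclidean seminorm
$$\|(E,F)\|^2=\frac1{m^2C}\sum_{j,s}\mu_j(s)E_j(s)^2+\|F\|_2^2.$$
RB-CFR selects
$$j_n=\arg\min_k\|S_{n-1}+Z_{n,k}\|,\qquad S_n=S_{n-1}+Z_{n,j_n},\tag{2}$$
breaking ties by index.

**Lemma 1 (Balance).** Put $K=6\sqrt H$. For every interval $I$ of rounds in a window, $D_I\le C\sqrt m\,K$. Every coordinate of $\sum_n(F_{n,j_n}-\bar F_n)$, summed over the events of $I$, has absolute value at most $K$.

**Proof.** The vectors $Z_{n,k}$ have mean zero over $k$. Their reach part has mean squared norm
$$\frac{m-1}{m^2C}\sum_{j,s}\mu_j(s)o_n(s)^2\le1.$$
The five feature variances sum to at most $2+3/4$. A minimum is at most a mean, so $\|S_n\|^2\le\|S_{n-1}\|^2+4$, and thus $\|S_n\|^2\le8H$. Every interval sum therefore has norm at most $K$. Finally, Cauchy–Schwarz gives $\frac1m\sum_{j,s}\mu_j(s)|E_j(s)|\le C\sqrt m\,\|(E,0)\|$. ∎

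The features are chosen so that their balance controls value drift. The next statement is the main step, and Appendix A proves it.

**Proposition 1 (Value drift).** Consider any initial segment of a window of RB-CFR. Let $\Phi'$ be the growth of $\Phi$ on that segment, and let $\Lambda'$ be its sum of $\eta_n^2$. For every interval $I$ of rounds in the segment:

- **(a)** For RM and RM+, $V_I\le2\Phi'+c\sqrt{mH}+cm^2\Lambda'$.
- **(b)** For RM+, $V_I\le cCm\sqrt{H\log m}$.

**Theorem 2 (Guarantee without audits or fallback).** RB-CFR is deterministic, delivers one batch at every event, and makes at most two evaluations per event. With zero-initialized alternating RM+, for every $T$ and all nonnegative nondecreasing weights with $W_T>0$,
$$\boxed{\operatorname{expl}(\bar x,\bar y)\le\frac{c\,w_T}{W_T}\min\Big\{Cm\sqrt{T\log m},\ \ C\sqrt{mT}+m^2\Lambda_T\Big\}.}$$
With signed RM and uniform weights, the second bound holds.

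**Proof.** The weights are a combination of indicators of suffixes $[t,T]$. The coefficients $w_t-w_{t-1}$ are nonnegative and sum to $w_T$.

Under RM+, every suffix sum of a row's feedback is coordinatewise at most its final state. Thus $\widehat R^w\le w_T\Phi$, with $\Phi$ taken after round $T$. The same holds for signed RM with uniform weights, whose state is the full sum.

If batch $j$ is delivered at $T_j$ events, Lemma 2(a) gives $\phi_\rho^2\le\sum_jT_jG_{\rho,j}^2$. Therefore
$$\Phi\le\sum_j\sqrt{T_j}\sum_\rho G_{\rho,j}\le C\sqrt{2mT}.\tag{3}$$

Since $D^w$ is a seminorm of $w$ and $V^w$ is linear in $w$,
$$D^w+V^w\le w_T\max_t\big(D_{[t,T]}+V_{[t,T]}\big).$$
Split a suffix into its intersections with the windows. Apply Lemma 1 and Proposition 1 to each piece, stopping the last window at round $T$. Over these windows, $\sum\sqrt H\le4\sqrt T$, $\sum\Phi'\le\Phi$ and $\sum\Lambda'\le\Lambda_T$. Substitution into Theorem 1 gives both bounds. ∎

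For $w_t=t^p$ with $p\ge0$, we have $w_T/W_T\le(p+1)/T$, which gives the rates in Table 1. The schedule depends on neither the weights nor the horizon.

A simple guard makes the smaller constant uniform. After each round, *guarded* RB-CFR checks whether $m^2\Lambda'>\sqrt{mH}$ in the current window. If so, it finishes that window with complete events.

**Corollary 1 (Finitely many complete rounds).** For RM+ with nondecreasing weights, or signed RM with uniform weights, guarded RB-CFR satisfies
$$\operatorname{expl}(\bar x,\bar y)\le cC\,\frac{w_T\sqrt{mT}}{W_T}$$
for every $T$. It performs no audit, and every infinite execution has only finitely many complete rounds.

**Proof.** A complete round adds nothing to $E_j^w$. It has $v_{2t-1}\le v_{2t}$ by (1) and Lemma 2(a).

In each window, Lemma 1 applies to the partial rounds. Apply Proposition 1(a) to all but the last of these rounds, so that $m^2\Lambda'\le\sqrt{mH}$. The last one adds at most $2$ to the drift. Treating complete coverage as one more batch, with row bounds $\frac1m\sum_jG_{\rho,j}$, gives (3) with $m+1$ in place of $m$. The preceding proof now gives the bound.

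The guard can trigger in window $H$ only if $m^2\Lambda_{2H}>\sqrt{mH}$. This fails for all large $H$, because $\Lambda_{2H}=O_e(\log H)$. ∎

### 3.2 Why balanced counts cannot give the guarantee

RB-CFR allows batch counts to differ by order $\sqrt T$. Insisting on exact balance destroys uniform convergence, even if the order is chosen with full knowledge of the game.

**Proposition 2 (No uniform rate under exact balance).** There is a fixed game tree with a two-outcome public cut and the following property. For every even $T$, there are payoffs in $[-2,2]$ for which zero-initialized alternating RM+ has $\operatorname{expl}(\bar x,\bar y)\ge1/25$. This holds for all nondecreasing weights and every width-one schedule that gives player zero each outcome once in each pair of rounds $2k-1,2k$.

Thus the execution-dependent constant in Guo and Ye's bound for persistent orders cannot be made uniform. The next result shows that our asymptotic order cannot be improved by scheduling.

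**Proposition 3 (Optimal order).** For every $m\ge2$, there is a game with $m$ public outcomes and $C=2$ in which RM+ satisfies
$$\operatorname{expl}(\bar x,\bar y)\ge\tfrac1{80}\min\{1,\sqrt{m/T}\}$$
for every $T$, every width-one schedule and all output weights.

Appendix A.5 contains both constructions.

## 4 Reach-Balanced CFR

Table 2 describes one event. The only evaluation beyond the delivered batch is a *probe* of the batch just used by the other player. A probe does not change the learner.

**Table 2.** Event $n$ of a window.

| Step | Operation |
|---|---|
| 1 | If $n>1$, evaluate batch $j_{n-1}$ for the current mover. |
| 2 | Form the features (4) from stored data. |
| 3 | Select $j_n$ by (2) and update the account. |
| 4 | Evaluate batch $j_n$, record $v_n$, and apply the ordinary RM or RM+ update. |

### 4.1 The five features

Fix a batch $j$, and let $l<n$ be its latest selection in the window.

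**Stored value and model.** Put $\nu_{n,j}=v_l$. The evaluation at event $l$ and the probe at event $l+1$ together supply $A_jy^{l+1}$ and $A_j^\top x^{l+1}$. They define the affine model
$$\hat u_{n,j}(x,y)=u_j(x,y^{l+1})+u_j(x^{l+1},y)-u_j(x^{l+1},y^{l+1}).$$
With the convention $x_0=x_1$ at the start of the window, set
$$\hat\gamma_{n,j}=\begin{cases}\hat u_{n,j}(2x_t-x_{t-1},\,y_t),&n=2t-1,\\ -\hat u_{n,j}(x_{t+1},y_t),&n=2t.\end{cases}$$
Then $|\hat\gamma_{n,j}|\le5$.

**Light rows.** A row is *light* in a state if $\phi_\rho\le\theta_\rho:=G_\rho\sqrt H/m^2$.

Let $\delta_n(j)$ be the growth of $\phi_\rho$ that delivering batch $j$ at event $n$ would cause, summed over rows light in state $n$. The probe reveals $\delta_n(j_{n-1})$. Also define $\vartheta_n\ge0$ by
$$\vartheta_n^2=\sum_{\rho\text{ light in state }n+1}\|\zeta_{\rho,n+1}-\zeta_{\rho,n}\|_2^2.$$

**Staleness.** For either movement sequence $\lambda\in\{\eta,\vartheta\}$, let
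$$a_{n,j}[\lambda]=\min\Big\{1,\Big(\sum_{l<k<n}\lambda_k\Big)^2\Big\}.$$

If $j$ has not been selected in the window, set $\nu_{n,j}=\hat\gamma_{n,j}=0$ and $a_{n,j}[\lambda]=1$. The feature vector is
$$F_{n,j}=\Big((-1)^{n+1}\nu_{n,j},\ \ \tfrac15\hat\gamma_{n,j},\ \ a_{n,j}[\eta],\ \ a_{n,j}[\vartheta],\ \ \mathbf 1\{j=j_{n-1}\}\min\{1,\delta_n(j)\}\Big).\tag{4}$$
Its last coordinate is zero at $n=1$.

### 4.2 Bookkeeping at a public cut

Let $\Sigma_0$ be the set of sequences not below the cut. Rows below a batch change only when that batch is selected.

Between selections of $j$, a sequence $s$ below it satisfies $o_n(s)=b(s)o_n(s_0)$. Here $s_0$ is its last prefix in $\Sigma_0$, and $b(s)$ is constant. Its account entry has the form $\alpha(s)-b(s)\sum_{k<n}o_k(s_0)$, with $\alpha(s)$ constant.

The comparison in (2) therefore needs only the sums of $\mu_j\alpha b$ and $\mu_jb^2$, grouped by $s_0$. The stored models reduce to affine functions on $\Sigma_0$ in the same way. An event costs $O(m|\Sigma_0|)$ arithmetic operations, plus work linear in the sequences of the last three selected batches. Each window needs one initial pass over all sequences.

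## 5 Related Work

The closest work is Guo and Ye (2026), whose setting we adopt and whose Theorem 2 we improve. Monte Carlo CFR and public chance sampling rely on unbiased feedback (Lanctot et al., 2009; Johanson et al., 2012). Li et al. (2026) use persistent low-discrepancy streams, but their global guarantee is for a variant that is re-randomized at every traversal. Lazy-CFR (Zhou et al., 2020) and variance-reducing baselines (Davis et al., 2020) change the feedback that the learner receives. Predictive variants of RM+ attain $O(1/T)$ with exact feedback (Sullins and Kash, 2026; Nguyen et al., 2026). Proposition 3 excludes that rate for the learner and feedback studied here.

Several ingredients are known. Rule (2) is greedy vector balancing, as in approachability (Blackwell, 1956), herding (Welling, 2009) and GraB (Lu et al., 2022). Storing a gradient for each component is standard in variance reduction (Balamurugan and Bach, 2016). One-step improvement is due to Burch et al. (2019), and Farina et al. (2023) identified the instability of RM+ at small regret norm. Norm monotonicity and the logarithmic movement bound appear in Guo and Ye, and related movement estimates appear in Dewasurendra and Jayawardhana (2026). Our contribution is the control of value drift under partial alternating feedback, the scheduler built on it, and the two converses.

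## 6 Limitations and Conclusion

**Conclusion.** Alternating CFR+ needs neither randomness, audits nor complete coverage for a uniform $T^{-1/2}$ guarantee. Choosing batches by reach, with one probe per update, is enough. Exact balance of counts is not.

**Scope and limitations.** The results assume real arithmetic. We have not optimized constants or run experiments. The uniform bound without fallback is proved only for RM+, and it exceeds the lower bound by a factor of order $\sqrt{m\log m}$. When nearly all rows are shared between batches, $C_R$ can be smaller than our constants. At equal numbers of evaluations, our leading term matches the usual bound for complete-coverage CFR and does not beat it. Batches must also be selected at every event, whereas DB-CFR plans whole blocks.

## References

- P. Balamurugan and F. Bach. Stochastic variance reduction methods for saddle-point problems. NeurIPS, 2016.
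- D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6, 1956.
- N. Burch, M. Moravčík and M. Schmid. Revisiting CFR+ and alternating updates. *JAIR* 64, 2019.
- T. Davis, M. Schmid and M. Bowling. Low-variance and zero-variance baselines for extensive-form games. ICML, 2020.
- P. Dewasurendra and S. Jayawardhana. Self-bounding regret matching+ in potential games and product-simplex optimization. arXiv:2608.17417, 2026.
- G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee and H. Luo. Regret matching+: (in)stability and fast convergence in games. NeurIPS, 2023.
- J. Guo and L. Ye. CFR without unbiasedness: debit-budgeted public feedback. arXiv:2608.14761, 2026.
- M. Johanson, N. Bard, M. Lanctot, R. Gibson and M. Bowling. Efficient Nash equilibrium approximation through Monte Carlo counterfactual regret minimization. AAMAS, 2012.
- M. Lanctot, K. Waugh, M. Zinkevich and M. Bowling. Monte Carlo sampling for regret minimization in extensive games. NeurIPS, 2009.
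- B. Li, Y. Chen and L. Huang. Correlated chance sampling for Monte Carlo counterfactual regret minimization. arXiv:2607.27035, 2026.
- Y. Lu, W. Guo and C. De Sa. GraB: finding provably better data permutations than random reshuffling. NeurIPS, 2022.
- A. D. Nguyen, I. Anagnostides, B. H. Zhang and T. Sandholm. On the convergence of alternating regret matching algorithms. arXiv:2611.02521, 2026.
- M. Sullins and I. A. Kash. IR-PRM+ with previous-utility prediction: constant regret and best-iterate convergence. arXiv:2610.19016, 2026.
- O. Tammelin. Solving large imperfect information games using CFR+. arXiv:1407.5042, 2014.
- M. Welling. Herding dynamical weights to learn. ICML, 2009.
- Y. Zhou, T. Ren, J. Li, D. Yan and J. Zhu. Lazy-CFR: fast and near-optimal regret minimization for extensive games with imperfect information. ICLR, 2020.
- M. Zinkevich, M. Johanson, M. Bowling and C. Piccione. Regret minimization in games with incomplete information. NeurIPS, 2007.

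## A Proof Details

**Proof dependency map.** Lemma 2 concerns a single row, and Lemma 3 controls staleness. Together with Lemma 1, they prove both parts of Proposition 1. Part (a) uses the second and third features, and part (b) uses the other three. In Sections A.2–A.4, sums over events range over the initial segment in Proposition 1 unless stated otherwise.

### A.1 Geometry of one row

**Lemma 2.** Consider an RM or RM+ update with centered feedback $h$, from a state reachable from zero.

- **(a)** $\phi^2\le(\phi^+)^2\le\phi^2+\|h\|_2^2$ and $\langle p^+,h\rangle\ge0$.
- **(b)** $\|\zeta^+-\zeta\|_2^2\le2(\phi^+-\phi)$. If $\phi>0$, then $\|e^+-e\|_2^2\le2\log(\phi^+/\phi)$.
- **(c)** If $p^-,\phi^-$ belong to the state before the row's previous update, then $\langle p^-,h\rangle\le\phi^+-\phi^-$.
- **(d)** Under RM+, if $p',\zeta'$ belong to any other state, then $\langle p',h\rangle\le\phi^+-\phi+\|\zeta-\zeta'\|_2^2$.

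**Proof.** Both recurrences satisfy $z^+\ge z+h$ and $q^+=[z+h]_+$. If $\phi>0$, then $\langle e,z\rangle=\phi$, so $\langle e,q^+\rangle\ge\langle e,z+h\rangle=\phi$. Hence
$$\phi^+\langle e,e^+\rangle\ge\phi,\tag{5}$$
which also holds when $\phi=0$. In particular, $\phi$ never decreases.

If $\phi=0$, all earlier policies were uniform, so the coordinates of $z\le0$ have nonnegative sum. Thus $z=0$, and $\langle e,z\rangle=\phi$ holds in every state.

(a) We have $(\phi^+)^2\le\|q+h\|_2^2=\phi^2+\|h\|_2^2$. Monotonicity of the positive part gives $\langle q^+,h\rangle=\langle q^+-q,h\rangle\ge0$. This proves the last claim when $q^+\ne0$. When $q^+=0$, we have $p^+=p$.

(b) Assume $\phi^+>0$ and put $r=\sqrt{\phi/\phi^+}\in[0,1]$. By (5) and $3r^2-2r^3\le1$,
$$\|\zeta^+-\zeta\|_2^2\le\phi^+(1+r^2-2r^3)\le2\phi^+(1-r^2).$$
Likewise, $\|e^+-e\|_2^2\le2(1-r^2)\le2\log(1/r^2)$.

(c) Take the inner product of $z^+\ge z^-+h^-+h$ with $e^-$. This gives $\langle e^-,h\rangle\le\phi^+-\phi^-$. The right side is nonnegative and $\|p^-\|_2\le1$, so the bound holds for $p^-$.

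(d) Under RM+, $h\le q^+-q$. With $\tau=\langle e,e'\rangle\in[0,1]$, it follows that
$$\langle e',h\rangle\le\phi^+-\phi+\phi(1-\tau).$$
Since $\zeta'$ is a multiple of $e'$, we have $\|\zeta-\zeta'\|_2^2\ge\phi(1-\tau^2)\ge\phi(1-\tau)$. Pass from $e'$ to $p'$ as in (c). ∎

Normalization gives $\|p^+-p\|_1\le2\sqrt{d_\rho}\,\|e^+-e\|_2$. Suppose a row first has positive norm $\phi_*$ by round $T$. By (a) and (b), its squared $\ell_1$ movements through round $T$ sum to at most
$$4+8d_\rho\log(G_\rho\sqrt T/\phi_*).$$
The other rows have not moved. Cauchy–Schwarz over the finitely many rows gives $\Lambda_T=O_e(\log T)$.

### A.2 Staleness of the stored records

**Lemma 3.** For $\lambda\in\{\eta,\vartheta\}$, put $\mathcal A=\sum_na_{n,j_n}[\lambda]$. Then
$$\sum_n\bar a_n[\lambda]\le\mathcal A+K,\qquad \mathcal A\le2m+K+4m^2\sum_n\lambda_n^2.$$

**Proof.** The first inequality is Lemma 1. Selection resets staleness, so $a_{n+1,j_n}=0$. For $j\ne j_n$,
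$$a_{n+1,j}\le(\sqrt{a_{n,j}}+\lambda_n)^2\le\Big(1+\frac1{2m}\Big)a_{n,j}+(2m+1)\lambda_n^2.$$
Summing over these $m-1$ batches gives
$$\sum_ja_{n+1,j}\le\sum_ja_{n,j}-a_{n,j_n}+\tfrac12\bar a_n+2m^2\lambda_n^2.$$
Telescope from $\sum_ja_{1,j}=m$. We obtain $\mathcal A\le m+\frac12(\mathcal A+K)+2m^2\sum_n\lambda_n^2$, which is the second inequality. ∎

### A.3 Value drift from squared movement

**Proof of Proposition 1(a).** We first bound the error of the stored models. A realization plan is affine in each row's policy. Changing one row from $p$ to $p'$ therefore changes the plan by $\frac12\|p-p'\|_1$ times a difference of two plans. Changing rows one at a time gives
$$|u_j(x-x',y-y')|\le\min\{2,d_x\}\min\{2,d_y\},\tag{6}$$
where $d_x,d_y$ are the sums of rowwise $\ell_1$ distances.

Define $\gamma_{n,j}$ like $\hat\gamma_{n,j}$, with $u_j$ in place of $\hat u_{n,j}$. If $j$ was last selected at $l$, then
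$$(u_j-\hat u_{n,j})(x,y)=u_j(x-x^{l+1},\,y-y^{l+1}).$$
Write $a=a_{n,j}[\eta]$. At $(x^n,y^n)$ we have $d_x+d_y\le4\sum_{l<k<n}\eta_k$, so (6) bounds the error by $4a$. At an odd event, the extra term $x_t-x_{t-1}$ contributes at most $16\eta_{n-2}\sqrt a$. Thus
$$|\gamma_{n,j}-\hat\gamma_{n,j}|\le12a_{n,j}[\eta]+8\eta_{n-2}^2,$$
where $\eta_k=0$ for $k\le0$. This also holds for a batch not yet selected, since $|\gamma_{n,j}|\le3$.

Apply Lemma 1 to the second feature and Lemma 3 to $\eta$. Over the events of $I$,
$$\sum_n(\gamma_{n,j_n}-\bar\gamma_n)\le5K+12(2\mathcal A+K)+16\Lambda'\le c(K+m+m^2\Lambda').\tag{7}$$

Next we compare $\gamma$ with the observed values. At even events, $-v_n=\gamma_{n,j_n}$. At $n=2t-1$,
$$v_n=\gamma_{n,j_n}+u_{j_n}(x_{t-1}-x_t,\,y_t).$$
The last term vanishes for $t=1$. For $t>1$, identity (1) and Lemma 2(c) bound it by the growth of $\Phi$ in player zero's updates in rounds $t-1$ and $t$. These terms sum to at most $2\Phi'$.

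Finally, put $\Delta_t=x_{t+1}-x_t$, so that $\bar\gamma_{2t-1}+\bar\gamma_{2t}=u(\Delta_{t-1}-\Delta_t,y_t)$. For $I=[t_0,t_1]$, the sum of these expressions is
$$u(\Delta_{t_0-1},y_{t_0})-u(\Delta_{t_1},y_{t_1})+\sum_{t=t_0}^{t_1-1}u(\Delta_t,\,y_{t+1}-y_t).$$
By (6), each term in the last sum is at most $16\eta_{2t-1}\eta_{2t}$. The total is therefore at most $4+8\Lambda'$.

Together with (7), this gives $V_I\le2\Phi'+c(\sqrt H+m+m^2\Lambda')$, which proves the claim when $H\ge m$. When $H<m$, use $V_I\le2H\le2\sqrt{mH}$. ∎

### A.4 Value drift without a movement bound

**Proof of Proposition 1(b).** If $H<m^2$, then $V_I\le2H\le2m\sqrt H$. Assume from now on that $H\ge m^2$.

*Reduction to successive values of one batch.* Let $U=\sum_n|v_n-\nu_{n,j_n}|$. Replacing each $v_n$ in $V_I$ by $\nu_{n,j_n}$ costs at most $U$. By Lemma 1 for the first feature, replacing these in turn by $\bar\nu_n$ costs at most $K$. Since $|\bar\nu_{n+1}-\bar\nu_n|=|v_n-\nu_{n,j_n}|/m$, we obtain
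$$V_I\le U+K+U/m.\tag{8}$$

*Light rows.* Norms never decrease, so a row stops being light at most once in the window. One update raises its norm by at most $G_\rho$. Using $\sum_\rho G_\rho\le mC$ and Lemma 2(b),
$$\Gamma:=\sum_n\delta_n(j_n)\le\sum_\rho(\theta_\rho+G_\rho)\le2C\sqrt H,$$
$$\Theta:=\sum_n\vartheta_n^2\le2\sum_\rho\theta_\rho\le\frac{2C\sqrt H}{m}.$$
The fifth feature of the selected batch is at most $\delta_n(j_n)$. For $n>1$, its mean over batches is $\frac1m\min\{1,\delta_n(j_{n-1})\}$. Lemma 1 therefore gives
$$\sum_n\min\{1,\delta_{n+1}(j_n)\}\le m(\Gamma+K)+1.\tag{9}$$
The added one covers the last event of the segment. There, $\delta_{n+1}$ is defined with the current window's thresholds.

*Other rows.* Define a toll
$$\chi_{\rho,k}=\begin{cases}0,&\rho\text{ is light in state }k+1,\\ 1,&\rho\text{ is light in state }k\text{ but not in state }k+1,\\ \|e_{\rho,k+1}-e_{\rho,k}\|_2,&\text{otherwise.}\end{cases}$$
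A row updates at most $H$ times in the window, and $\phi_\rho\le G_\rho\sqrt{2H}$ throughout. Lemma 2(b) and Cauchy–Schwarz give
$$\sum_k\chi_{\rho,k}\le1+\sqrt{H\log(2m^4)}.\tag{10}$$

*Gains from nearby strategies.* Let $l<n$ be consecutive selections of batch $j$, and set
$$Y=\sum_{k=l}^n\vartheta_k,\qquad P=\sum_\rho G_{\rho,j}\sum_{k=l}^n\chi_{\rho,k}.$$
Take states $k,k'\in[l,n+1]$. Suppose the mover in state $k$ switches to its strategy from state $k'$. We claim that its gain in the game $u_j$ is at most
$$\delta_k(j)+Y^2+P.\tag{11}$$
By (1), it suffices to give nonnegative bounds on the terms $\langle p_{\rho,k'},h_\rho\rangle$, where $h_\rho$ is the feedback of batch $j$ in state $k$. There are three kinds of row.

- Rows light in state $n+1$ are light throughout $[l,n+1]$. Their concatenated $\zeta$ vectors in states $k$ and $k'$ are within distance $Y$. By Lemma 2(d), they contribute at most $\delta_k(j)+Y^2$.
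- A row that stops being light during these events has total toll at least one. It contributes at most $G_{\rho,j}$.
- For a row not light in state $l$, use $\langle e_{\rho,k},h_\rho\rangle=0$. It contributes at most $G_{\rho,j}\|e_{\rho,k'}-e_{\rho,k}\|_2$, and this distance is at most its total toll.

The last two kinds together contribute at most $P$. This proves (11).

*Approximate saddle points.* For $k\in\{l,n\}$, put $r_k=\delta_k(j)+\delta_{k+1}(j)+Y^2+P$. For all $k'\in[l,n+1]$,
$$u_j(x^{k'},y^{k+1})\le v_k+r_k,\qquad u_j(x^{k+1},y^{k'})\ge v_k-r_k.\tag{12}$$
To see this, suppose player zero moves at event $k$. Then $y^{k+1}=y^k$, so the first inequality follows from (11) in state $k$. By (1) and Lemma 2(a), $u_j(x^{k+1},y^{k+1})\ge v_k$. The second inequality now follows from (11) for player one in state $k+1$. The case in which player one moves is symmetric.

Using (12) at both selections gives
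$$v_n-r_n\le u_j(x^{n+1},y^{l+1})\le v_l+r_l.$$
The same holds with $l$ and $n$ exchanged, so $|v_n-v_l|\le r_l+r_n$.

Now $Y^2\le3\vartheta_l^2+3\vartheta_n^2+3(\sum_{l<k<n}\vartheta_k)^2$. Since also $|v_n-v_l|\le2$, we may truncate the large terms:
$$|v_n-v_l|\le\sum_{k\in\{l,n\}}\Big[\delta_k(j)+2\min\{1,\delta_{k+1}(j)\}+6\vartheta_k^2\Big]+6a_{n,j}[\vartheta]+2P.\tag{13}$$
At the first selection of a batch, $|v_n-\nu_{n,j}|\le1\le6a_{n,j}[\vartheta]$.

*Summation.* Each event is an endpoint of at most two pairs $(l,n)$. For a fixed batch, each event lies in at most two intervals $[l,n]$. Summing (13) and applying (9), (10) and Lemma 3 gives
$$U\le2\Gamma+4\big[m(\Gamma+K)+1\big]+12\Theta+6\big[2m+K+4m^2\Theta\big]+4mC\Big[1+\sqrt{H\log(2m^4)}\Big].$$
Every term is at most $cCm\sqrt{H\log m}$. Inequality (8) completes the proof. ∎

### A.5 The two converses

Symbols introduced in this subsection are local to it.

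**Proof of Proposition 2.** The game generates a tiny signal that grows geometrically. Because RM+ is scale invariant, the signal lets player one's policy record the label that player zero just received. Balance then reveals the next label.

*The game.* Player zero chooses *test* or *play*. After play, it chooses $a\in\{1,-1,0\}$ and then $\xi\in\{\pm1\}$. Player one sees none of this and chooses, in order, $b\in\{1,-1,0\}$, $g\in\{\pm1\}$ and $r\in\{\pm1\}$. A fair public coin $\lambda\in\{\pm1\}$ ends the game. With $\kappa=1/20$, player zero receives
$$\begin{aligned}\text{test:}\quad&\mathbf 1\{g=1,\ r=\lambda\}-\tfrac18-\mathbf 1\{b=0\},\\ \text{play:}\quad&a(b+\delta)+3\kappa\big(\mathbf 1\{b=0\}-\mathbf 1\{a=0\}\big)+\epsilon\big(\lambda\xi(b+\delta)-ga\big)-\epsilon' r\xi a.\end{aligned}$$
We choose $\delta,\epsilon,\epsilon'>0$ sufficiently small, in that order. There are finitely many schedules of length $T$, so one choice serves all of them. Let $\lambda_t$ be player zero's label in round $t$. We first analyze the dynamics with test disabled.

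*The signal.* Put $\alpha_t=\mathbb E_{x_t}a$ and $\beta_t=\mathbb E_{y_t}b+\delta$. Suppose first that $\epsilon=\epsilon'=0$. After round one, the states of the $a$ and $b$ rows are
$$(\kappa+\delta,\ \kappa-\delta,\ 0)\quad\text{and}\quad(\kappa-\alpha_2,\ \kappa+\alpha_2,\ 0).$$
For fixed $T$ and small $\delta$, induction shows that their third coordinates remain zero and their masses remain $2\kappa+O(\delta^2)$. The differences of their first two coordinates change by $2\beta_t$ and $-2\alpha_{t+1}$, respectively. Starting from $\alpha_1=0$ and $\beta_1=\delta$, we get
$$\alpha_{t+1}=\alpha_t+20\beta_t+O(\delta^2),\qquad \beta_{t+1}=\beta_t-20\alpha_{t+1}+O(\delta^2).$$
In the linear recurrence, each term of $\beta_1,\alpha_2,\beta_2,\dots$ has magnitude at least 19 times that of its predecessor. So for small $\delta$ and $t\le T$, both $\beta_t$ and $\alpha_{t+1}$ have sign $(-1)^{t-1}$ and magnitude below $1/10$. Both grow in magnitude by a factor above 300 per round.

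The other rows perturb the feedback of these two by $O(\epsilon+\epsilon')$, whatever their policies. Since RM+ is continuous at nonzero states, these properties persist for small $\epsilon,\epsilon'$.

*Rows that follow a signal.* Suppose a zero-initialized two-action RM+ row sees nonzero advantages $\gamma_t$ with $|\gamma_{t+1}|\ge201|\gamma_t|$. Before update $t$, its mass is at most $\sum_{s<t}|\gamma_s|\le|\gamma_t|/200$.

Let $p$ be the current probability of the worse action. After the update, its score is at most $p|\gamma_t|/200$. The better action's score is positive and at least $p|\gamma_t|$. Hence the worse action then has probability at most $1/200$.

When $\epsilon'=0$, the three $\xi$ rows coincide and see advantage $2\epsilon\lambda_t\beta_t$. Thus $\mathbb E_{x_{t+1}}\xi$ has sign $\lambda_t(-1)^{t-1}$ and magnitude at least $0.99$. It follows that $\mathbb E_{x_{t+1}}[\xi a]$ has sign $\lambda_t$ and grows by a factor above 297 per round.

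All rows other than the $r$ rows have nonzero states after round one, and the $r$ rows affect their feedback by $O(\epsilon')$. For small $\epsilon'>0$, the sign therefore persists and the growth factor stays above 201.

All $r$ rows see advantage $2\epsilon'\mathbb E_{x_{t+1}}[\xi a]$, so they coincide. All $g$ rows then see advantage $2\epsilon\alpha_{t+1}$. Under $y_t$ with $t\ge2$, we conclude that
$$\Pr(r\ne\lambda_{t-1})\le\tfrac1{200},\qquad \Pr\big(g\ne(-1)^t\big)\le\tfrac1{200},\qquad \Pr(b=0)=0.\tag{14}$$

*Test is dropped at once.* In round one, the delivered value of test is $\frac14-\frac18-\frac13=-\frac5{24}$, and that of play is zero.

In even rounds, balance forces $\lambda_t=-\lambda_{t-1}$. In later odd rounds, $g=1$ has probability at most $1/200$. So by (14), the delivered value of test is at most $\frac1{200}-\frac18=-0.12$ in every round $t\ge2$. The delivered value of play is $\alpha_t\beta_t+O(\epsilon+\epsilon')>-0.1$.

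By induction, test has probability zero from the end of the first event onward. Player one never faces it, so the analysis with test disabled describes the actual execution.

*Exploitability.* The true value of test against $y_t$ is $\frac12\Pr(g=1)-\frac18-\Pr(b=0)$. This is at least $0.3725$ in even rounds and at least $-5/24$ in odd rounds. Since $w_{2k}\ge w_{2k-1}$, test earns at least $0.082$ against $\bar y$.

If player one chooses $b=\pm1$ uniformly and $g=-1$, player zero earns at most $\delta+\epsilon+\epsilon'$, which we take below $0.002$. The duality gap is thus at least $0.08$, and exploitability is half of it. ∎

**Proof of Proposition 3.** Chance draws a uniform ordered pair $(j,k)$ of distinct labels. Player zero sees the pair and chooses *stay* or *bet*. Public chance then reveals $j$ or $k$, each with probability $1/2$. Stay pays zero. Bet pays $1/2$ if $j$ is revealed and $-1$ otherwise. Player one has no move.

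Row $(j,k)$ sees an advantage for bet of $\frac1{4(m-1)}$ under label $j$, of $-\frac1{2(m-1)}$ under label $k$, and of zero otherwise. Hence $C=2$ is admissible. Bet has true value $-1/4$, so exploitability is $1/8$ of the mean probability of bet.

Rescale the advantages to $1$ and $-2$, which leaves the policies unchanged. Let $T_j$ count player zero's selections of $j$ in the $T$ rounds. By Lemma 2(a), the mass $M=\|q\|_1$ of row $(j,k)$ never exceeds $\sqrt{8(T_j+T_k)}$.

Suppose the row bets with probability $p$ and sees advantage $1$. Its new probability of bet is at least
$$\frac{Mp+1-p}{M+1-p}\ge\frac1{M+1}.$$
In every round, either rows $(j,k)$ and $(k,j)$ are both still at zero, or the latest nonzero advantage of one of them was $1$. In both cases their probabilities of bet sum to at least $1/(1+\sqrt{8(T_j+T_k)})$.

This bound is convex in $T_j+T_k$, whose mean over pairs is $2T/m$. By Jensen's inequality, the mean probability of bet is at least $1/(2+8\sqrt{T/m})$ in every round, and hence in every weighted average. Therefore
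$$\operatorname{expl}(\bar x,\bar y)\ge\frac1{16+64\sqrt{T/m}}\ge\frac1{80}\min\{1,\sqrt{m/T}\}.\qquad∎$$
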